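# When does a sparse random graph have an informative eigenvector? A sharp threshold for spectral Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Keriven and Vaiter described the functions generated by spectral Positional Encodings (PEs) on random graphs whose degree parameter $d$ is at least of order $\log n$. We determine how far this sparsity assumption can be lowered for the eigenvectors and spectral filters of the adjacency matrix. Let $\lambda\neq0$ be a simple eigenvalue of the limit operator. We prove that some eigenvector of the graph approximates the corresponding eigenfunction above the sharp threshold
$$d=\frac1{|\lambda|}\sqrt{\frac{\log n}{\log\log n}},$$
and that below it every eigenvector is asymptotically orthogonal to this eigenfunction. The threshold is a factor $\sqrt2$ below the point where the spectral gap closes. In between, the informative eigenvector survives among polynomially many localized ones. We deduce the function space of SignNet encodings and the exact asymptotic error of the best spectral filter, even one chosen by an oracle.

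## 1 Introduction

On a large random graph with constant degree function and no node features, a fixed message-passing Graph Neural Network (GNN) only computes constants. Positional Encodings are the usual remedy. Keriven and Vaiter [8] showed that SignNet encodings [12] converge to functions of the eigenfunctions of a limit operator. They also showed that a ReLU filter on the eigenvalues recovers the kernel matrix in Frobenius norm, which is the basis of their analysis of distance encodings. Both results assume degrees $d\gtrsim\log n$.

On sparser graphs, a node of degree $D\gg d$ creates eigenvalues near $\pm\sqrt D$. Krivelevich and Sudakov [10] and Benaych-Georges, Bordenave and Knowles [5] showed that these overtake the informative eigenvalues when $d$ has the order
$$d_*=\sqrt{\log n/\log\log n}.$$
This rules out the *leading* eigenvectors. It leaves open whether an informative eigenvector still exists deeper in the spectrum, where a better selection rule or a sharper filter could find it.

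The finest results on this question that we know concern the Erdős–Rényi graph near its spectral edge. Alt, Ducatez and Knowles [3, Remark 1.4] follow the eigenvalue near $d$ as it enters the rest of the spectrum, and remark that its eigenvector remains flat. Their study of the interior of the localized phase [4] assumes $d\gg\sqrt{\log n}$, where this eigenvalue is an outlier. The closest analogue of our result is due to Aizenman, Shamis and Warzel [1], who studied resonances of the flat vector for the complete graph with an i.i.d. Gaussian potential. There the competing energies are independent and have a density. In a sparse graph they are discrete, dependent, and produced by the same edges as the signal.

**Contributions.** We find the **sharp threshold for the existence of an informative eigenvector** (Theorem 1). It holds for every positive continuous kernel, and the negative half holds however slowly $d$ diverges. To our knowledge the threshold is new even for Erdős–Rényi graphs. We then describe **what SignNet computes** in this regime (Theorem 2) and the **error of the best possible filter** (Theorem 3). The proofs are in the Appendix.

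## 2 Background on sparse random graphs

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. An event holds *w.h.p.* if its probability tends to one.

**Latent position random graphs.** Let $P$ be a probability distribution on a compact metric space $\mathcal X$. Draw $x_1,\dots,x_n$ independently from $P$, and join distinct nodes $y,y'$ independently with probability $\frac dn w(x_y,x_{y'})$. Thus $d=n\alpha_n$ in the notation of [8]. The following is assumed throughout.

**Assumption 1.** The kernel $w:\mathcal X^2\to(0,1]$ is symmetric and continuous, $d\to\infty$, and $d/d_*\to\kappa\in[0,\infty)$.

**Graph shift matrix and operator.** Let $A$ be the adjacency matrix, and put
$$S=A/d,\qquad W=[w(x_y,x_{y'})/n]_{y,y'},\qquad \mathbf Sf=\int w(\cdot,x)f(x)\,dP(x).$$
A simple eigenvalue $\lambda\ne0$ of $\mathbf S$ has a continuous eigenfunction $u$ of unit $L^2(P)$ norm. Its *signal* $\varphi\in\mathbb R^n$ is the vector $(u(x_y))_y$ normalized to unit length.

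The case $\kappa=\infty$ needs no new argument. For $d_*\ll d\ll\log n$, [5, Corollary 1.3] gives $\|S-W\|\to0$, which is the property of $S$ used in the proofs of [8].

## 3 Survival and dissolution of eigenvectors

Let $\Pi_I$ be the spectral projector of $A$ on a set $I\subset\mathbb R$, and define
$$\Gamma=d^{-\lambda^2d^2}=n^{-\lambda^2\kappa^2/2+o(1)}.$$

**Theorem 1.** *Let $\lambda\neq0$ be a simple eigenvalue of $\mathbf S$, with signal $\varphi$.*

*(i) **Survival.** If $\kappa|\lambda|>1$, then w.h.p. $A$ has a simple eigenvalue $(\lambda+o(1))d$ with a unit eigenvector $v$ such that $\|v-\varphi\|=o(1)$.*

*(ii) **Dissolution.** If $\kappa|\lambda|<1$, then for every $\varepsilon>0$,*
$$\sup\{\|\Pi_I\varphi\|:\ I\text{ an interval of length }\Gamma^{1+\varepsilon}\}\longrightarrow0$$
*in probability. In particular $\langle v,\varphi\rangle\to0$ uniformly over all unit eigenvectors $v$ of $A$.*

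**Example 1 (Erdős–Rényi).** The graph $G(n,d/n)$ has an asymptotically flat eigenvector if $\kappa>1$. If $\kappa<1$, no eigenvector correlates with the constant vector.

**Example 2 (Two communities).** Take $P$ uniform on $\{\pm1\}$ and $w(x,x')=(1+\beta xx')/2$ with $0<\beta<1$. The mean degree is asymptotically $\bar d=d/2$, and the threshold for a community eigenvector is $\beta\bar d=d_*$.

The threshold has a simple heuristic explanation. About $n\Gamma$ nodes have degree near $\lambda^2d^2$, and each carries a localized state of energy near $\lambda d$. Each state is coupled to $\varphi$ with strength about $n^{-1/2}$. If their energies are evenly spread, the closest one is at distance about $1/(n\Gamma)$ from the signal eigenvalue. Mixing therefore begins at $n\Gamma=\sqrt n$, that is, at $\kappa|\lambda|=1$.

The main work is to prove that these energies are evenly spread, at scales almost as fine as $n^{-1/2}$, around an energy that depends on the graph. Survival needs an upper bound on their density, and dissolution needs a lower bound. We obtain both from a Fourier estimate on a branching process. Recursive resampling was used for upper bounds of this kind in [4], and the use of rare resonances is inspired by [1, 2].

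## 4 Consequences for Positional Encodings

In this section we assume that the nonzero eigenvalues $\lambda_k$ of $\mathbf S$ are simple and that $\kappa|\lambda_k|\notin\{1,\sqrt2\}$. Their eigenfunctions and signals are $u_k$ and $\varphi_k$. We call the finitely many eigenvectors given by Theorem 1(i), with either sign, the *survivors*.

### 4.1 Eigenvectors and SignNet

SignNet takes the $q$ leading unit eigenvectors $v_k$ of $S$ and returns $[f_k(\sqrt nv_k)+f_k(-\sqrt nv_k)]_{k\le q}$, where the $f_k$ are ReLU networks applied entrywise. As in [8], $\mathcal F_{\rm PE}$ is the set of square-integrable functions whose samples can be approximated w.h.p., to any prescribed mean square error, using networks independent of $n$.

**Theorem 2.** *(i) Fix $c>0$. W.h.p. there is a set of $o(n)$ nodes carrying all but $o(1)$ of the mass of every unit eigenvector of $S$ with eigenvalue outside $[-c,c]$, except the survivors.*

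*(ii) Let $\lambda_1>\dots>\lambda_q>0$ be the largest eigenvalues of $\mathbf S$, and suppose exactly $j$ of them satisfy $\kappa\lambda_k>\sqrt2$. Then $\mathcal F_{\rm PE}$ is the closure of the set of functions*
$$[f_1(u_1)+f_1(-u_1),\ \dots,\ f_j(u_j)+f_j(-u_j),\ c_{j+1},\dots,c_q],$$
*with $f_k$ Lipschitz and $c_k$ constant.*

Thus the conclusion of [8, Theorem 2] extends to $\kappa\lambda_q>\sqrt2$. When $1<\kappa\lambda_k<\sqrt2$, the $k$-th signal is still close to an eigenvector, but a fixed number of leading eigenvectors misses it.

### 4.2 Spectral filters

**Theorem 3.** *(i) Taking the minimum over all functions $F:\mathbb R\to\mathbb R$, which may depend on $A$ and $W$,*
$$\min_F\|F(S)-W\|_F^2\longrightarrow\sum_{\kappa|\lambda_k|<1}\lambda_k^2\qquad\text{in probability}.$$

*(ii) For every fixed Lipschitz $F$, w.h.p.*
$$\|F(S)-W\|_F^2\ge\sum_{\kappa|\lambda_k|<\sqrt2}\lambda_k^2-o(1),$$
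*and some ReLU network attains this value in the limit.*

Part (ii) gives the range of validity of [8, Theorem 4] for the adjacency matrix. Part (i) gives the most that any other filter can gain. In particular, if $\kappa\|\mathbf S\|<1$, no filter is asymptotically better than the zero matrix.

### 4.3 Discussion

The constant $\sqrt2$ comes from the eigenvalue asymptotics of [5]. The statements involving the constant $1$ rest on Theorem 1.

The obstruction lies in the eigenbasis of $A$, and the graph itself still contains the signal. Deleting the edges at nodes of degree above $d^{3/2}$ restores convergence to $W$ in operator norm (Lemma 1, from [11]). Below the threshold, no operation on the eigenvalues can replace this operation on the nodes.

## 5 Conclusion

An informative eigenvector of the adjacency matrix loses its spectral gap at $|\lambda|d=\sqrt2\,d_*$ and ceases to exist at $|\lambda|d=d_*$. We have not treated the critical window, the normalized Laplacian, or nonlinear statistics of eigenvectors with eigenvalue $o(d)$. Theorem 3 also leaves open whether distance encodings can converge without Frobenius convergence.

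## Appendix A. Proof of Theorem 1

### A.1 Conventions

We take $\lambda>0$. For $\lambda<0$, work with $-A$ and $-W$. This only inserts signs in the path products of A.5 and in the second formula of (5).

Constants $c,C>0$ may depend on all fixed parameters. We write $a\prec b$ if $a\le e^{Cd^2}b$. Note that $e^{Cd^2}=\Gamma^{-o(1)}$, and that it is also $n^{o(1)}$. Fix $\varepsilon,\delta\in(0,1/100)$, small enough for the following.

- **Case (S)**, $\kappa\lambda>1$: we set $\eta=n^{-1/2+\varepsilon}$ and require $n\Gamma^{1-2\delta}\le n^{1/2-2\varepsilon}$.
- **Case (D)**, $\kappa\lambda<1$: we set $\eta=\Gamma^{1+\varepsilon}$ and require $(1+\varepsilon)\kappa^2\lambda^2<1$.

In both cases $\eta\ge\max(\Gamma^2,n^{-1/2+c})$. Put $r=\lceil\log_d(1/\eta)\rceil$ and $R=2r$. Then $r\asymp d^2$, $C^R\prec1$ and $d^R\le n^{1-c}$.

Computing variances given the latent positions shows that $\|(S-W)W\|_F^2$ and $\|(S-W)\varphi\|^2$ have expectation $O(1/d)$. The law of large numbers gives $\|(W-\lambda)\varphi\|\to0$. Choose $\theta=\theta_n\to0$ with $\theta\ge d^{-1/5}$ and $\|(S-\lambda)\varphi\|\le\theta^2$ w.h.p. We use the energies and resolvents
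$$E\in\mathcal E=\eta\mathbb Z\cap[(\lambda-\theta)d,(\lambda+\theta)d],\qquad z=E+\mathrm i\eta,\qquad G=(z-A)^{-1}.$$
All estimates are uniform in $E\in\mathcal E$.

### A.2 Hubs and balls

A node is *heavy* if its degree exceeds $d^{3/2}$. It is *crowded* if more than $k_0=\lfloor d^{3/4}\rfloor$ heavy nodes lie within distance two of it. It is a *hub* if it is crowded or its degree exceeds $D_0=(1-2\delta)\lambda^2d^2$. Let $H$ be the set of hubs. Deleting all edges at heavy nodes gives a matrix $A^\circ$, and deleting all edges at hubs gives $A_0$.

**Lemma 1.** *W.h.p. $|H|\prec n\Gamma^{1-2\delta}$, at most $ne^{-d^{9/4}/2}$ nodes are crowded, at most $ne^{-d}$ nodes are heavy or adjacent to a heavy node, and*
$$\|A^\circ-dW\|\le Cd^{3/4},\qquad\|A_0-dW\|\le(1-\delta/2)\lambda d.$$

*Proof.* A crowded node lies in a tree with at most $2k_0$ edges and $k_0$ marked nodes, which are touched by at least $k_0d^{3/2}/3$ further edges. For a given node this has probability at most
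$$(Cd)^{2k_0}(3e/\sqrt d)^{k_0d^{3/2}/3}\le e^{-d^{9/4}}.$$
Together with $\mathbb P(\deg y\ge D)\le(ed/D)^D$ and Markov's inequality, this gives the three counts. The bound on $A^\circ$ is (T1) in Appendix C.

Restrict $A=A^\circ+(A-A^\circ)$ to the complement of $H$. The first term is within $Cd^{3/4}+d\sqrt{2|H|/n}=o(d)$ of $dW$. In the second, the edges between heavy nodes have maximal degree, hence norm, at most $k_0$.

It remains to bound the block $J$ between heavy and non-heavy nodes. W.h.p. no two nodes have three common neighbours, since $d^6/n\to0$. Each row of $JJ^\top$ then has a diagonal entry at most $D_0$ and at most $k_0$ other nonzero entries, each at most $2$. So $\|J\|^2\le D_0+2k_0$. ∎

Let $B_k(y)$ be the induced ball of radius $k$ around $y$, with its latent positions. Put
$$K_{yy'}=d^{-\operatorname{dist}(y,y')}\mathbf 1\{\operatorname{dist}(y,y')\le R\},\qquad L(y)=\sum_{y'}K_{yy'}\ge1.$$

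**Lemma 2.** *W.h.p. the following hold.*

*(a) Every set $U$ of nodes satisfies $\sum_{y\in U}L(y)^2\prec|U|+n\Gamma^2$.*

*(b) The number of non-backtracking walks of length at most $R$ between any two nodes is $\prec1$.*

*Proof.* (a) A $\mathrm{Bin}(n,d/n)$ variable has $L^d$ norm at most $Cd$. Domination by a branching process and Minkowski's inequality give $\||B_k(y)|\|_{L^d}\le(Cd)^k$, so $\|L(y)\|_{L^d}\prec1$. For $C$ large, it follows that $\mathbb E[L(y)^2;\,L(y)>e^{Cd^2}]\le e^{-d^3}$. Sum over $y$ and use Markov's inequality.

(b) Fix a large integer $m$. Suppose that the union of the walks between two nodes has at least $m$ independent cycles. Add the walks one at a time, skipping those with no new edge. Only the two endpoints can be leaves, so every walk after the first creates a cycle. Hence there is a connected subgraph with $\ell\le(m+1)R$ edges and $\ell-m+1$ nodes. The expected number of such subgraphs is at most
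$$\sum_{\ell\le(m+1)R}4^\ell\ell^{2m}d^\ell n^{1-m}\le n^{2-c(m+1)+o(1)}\to0.$$
So w.h.p. every such union has fewer than $m$ independent cycles and at most two leaves. Its degrees are then at most $2m+2$, and it contains at most $(2m+2)^{R+1}\prec1$ of the walks. ∎

Let $\mathcal T$ be the branching process whose root has position drawn from $P$, and in which the children of a node at $x$ form a Poisson process of intensity $d\,w(x,\cdot)P$. Let $\mathcal T_k$ be its restriction to depth at most $k$.

**Lemma 3.** *Fix $a>0$. Let $k\le R$, and let $F$ be a $[0,1]$-valued function of rooted graphs with positions. With probability at least $1-e^{-d^3}$,*
$$\frac1n\sum_yF(B_k(y))\le(1+d^{-a})\big(\mathbb EF(\mathcal T_k)+\epsilon_k\big),\qquad\epsilon_k\prec d^{2k}/n+e^{-d^3}.$$

*Proof.* Explore in turn the balls around $m=\lceil2d^{a+3}\rceil$ independent uniform nodes. Abandon an exploration once it finds $T=e^{Cd^2}d^k$ nodes. By the moment bound above, $\mathbb P(|\mathcal T_k|\ge T)\le e^{-d^3}$.

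At any time, the undiscovered positions are independent with densities $1+O(dmT/n)$ relative to $P$. The new neighbours of a node are therefore within $O(d^2mT/n)$ of the Poisson process in total variation. The same bound covers an extra edge to a discovered node, or a root that was already discovered. So, given the earlier explorations, the next one can be coupled to finish and equal $\mathcal T_k$, except with probability $\epsilon_k=Cd^2mT^2/n+e^{-d^3}$.

Bound $F$ by $1$ on abandoned explorations. The $m$-th moment of the average is then at most $(\mathbb EF(\mathcal T_k)+\epsilon_k)^m$, and Markov's inequality concludes. ∎

Lemma 3 can be applied to $\Gamma^{-C}$ functions simultaneously. Applying it to $1-F$ gives lower bounds.

### A.3 Approximate eigenvectors at typical nodes

**Lemma 4.** *The following hold w.h.p.*

*(a) If $\|Y\|\le1$ and $\|(S-\lambda)Y\|=o(1)$, then $Z=Y-\langle\varphi,Y\rangle\varphi$ satisfies $\|WZ\|=o(1)$.*

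*(b) For $Y=\eta G\varphi$, we have $|Z_y|=o(n^{-1/2})$ at all but $nd^{-200}$ nodes.*

*Proof.* (a) We have $(W-\lambda)WY=W(W-S)Y+W(S-\lambda)Y=o(1)$. By (T2), $W$ has exactly one eigenvalue in a fixed neighbourhood of $\lambda$, and its eigenvector is $\varphi+o(1)$. Hence $WY=\lambda\langle\varphi,Y\rangle\varphi+o(1)$.

(b) Let $\mathcal V_1$ be the set of nodes $y$ of degree at most $2d$, without heavy neighbours, such that $|((S-\lambda)\varphi)_y|\le\theta/\sqrt n$. By Bernstein's inequality and Lemma 1, it misses at most $ne^{-\sqrt d}$ nodes w.h.p. Let $\mathcal V_{k+1}$ consist of the nodes of $\mathcal V_1$ whose neighbours all lie in $\mathcal V_k$. Since $\sum_y(\deg y)^2\le nd^3$ w.h.p., Cauchy–Schwarz shows that $\mathcal V_k$ misses at most $ne^{-c_k\sqrt d}$ nodes for each fixed $k$.

As $(z-A)Y=\eta\varphi$, part (a) applies, and
$$Z_y=(A^\circ Z)_y/z+o(n^{-1/2})\qquad(y\in\mathcal V_1).$$
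By (a) and Lemma 1, $\|A^\circ Z/z\|=o(1)$. So on $\mathcal V_1$ we have $Z=Z'+Z''$ with $\|Z'\|_\infty=o(n^{-1/2})$ and $\|Z''\|=o(1)$.

Given such a decomposition on $\mathcal V_k$, substitute it into the display. On $\mathcal V_{k+1}$, the entries of $A^\circ Z'/z$ and $dWZ''/z$ are $o(n^{-1/2})$. The remaining term $(A^\circ-dW)Z''/z$ has norm at most $Cd^{-1/4}\|Z''\|$. After a bounded number of steps $\|Z''\|\le d^{-200}$, and Chebyshev's inequality concludes. ∎

### A.4 A recursion on the branching process

Define
$$\chi(x)=\frac{\mathbf 1\{x\le(1-\delta)E\}}{E-x}.$$
On a rooted tree, the *recursion of depth $k$* sets $g=0$ at depth $k$, and $g=\chi(\sum_{\text{children}}g)$ at smaller depths. A node of depth less than $k$ with $g=0$ is *cut*.

We always have $0\le g\le1/(\delta E)$. At depths less than $k$, a node with $O(d)$ children has $g=(1+O(1/d))/E$, and a node with at most $d^{3/2}$ children has $g=(1+o(1))/E$. Consequently:

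$$\text{a cut node has more than }D_0\text{ children, or more than }k_0\text{ children that each have more than }d^{3/2}\text{ children.}\tag{1}$$

Let $g^{(k)}$ be the root value on $\mathcal T$. The next two lemmas hold for every position of the root, hence for every distribution of that position. Call a node *ordinary* if it has between $\frac d2\min w$ and $2d$ children. This has probability at least $1-e^{-cd}$.

**Lemma 5.** *Let $2\le k\le R$ and $2E^{-3}(2/E^2)^{k-2}\le\sigma\le2/E$. Then $g^{(k)}$ has the law of $U+\xi V$, where $\xi$ is uniform on $\{0,1\}$ and independent of $(U,V)$, and*
$$\mathbb P(c\sigma d^{-3/2}\le V\le\sigma)\ge1/2.$$

*Proof.* First let $\sigma\ge2E^{-3}$. Put $j=\lfloor\min(\sigma E^3/2,c_0\sqrt d)\rfloor$ with $c_0$ small, and let $(p_l)$ be the Poisson law of the root degree. Pair each $l$ such that $\lfloor l/j\rfloor$ is even with $l+j$. By unimodality,
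$$\sum_l|p_l-p_{l+j}|\le2j\max_lp_l\le0.1.$$
So on an event of probability at least $0.9$, an independent fair coin decides whether the root receives $j$ extra children. With probability at least $0.8$, the coin then changes the root value by $V=(1+o(1))jE^{-3}$, which lies in the required range.

For $\sigma<2E^{-3}$ we use induction on $k$. Suppose that the root is ordinary. Condition on the positions of its children and on all their subtrees except the first. As a function of the first child's value in $[0,1/(\delta E)]$, the root value has derivative in $[b/(1+Cd^{-2}),b]$, for some known $b\in[E^{-2},2E^{-2}]$. Apply the induction hypothesis to that child, with scale $\sigma/b$.

Each step loses a factor $1+Cd^{-2}$ in the lower bound on $V$, and $e^{-cd}$ in probability. There are $O(d^2)$ steps, so the total losses are a constant factor and $o(1)$. ∎

**Lemma 6.** *For $8\le k\le R$ and $0<|t|\le d^k$, we have $|\mathbb Ee^{\mathrm itg^{(k)}}|\le e^{-cd}+Cd^{36}/|t|$.*

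*Proof.* We may assume $|t|\ge E^{13}$. Condition on $\mathcal T_6$. Except with probability $e^{-cd}$, all nodes of depth at most five are ordinary. The root value is then a smooth function of the $M\asymp d^6$ independent values at depth six. On $[0,1/(\delta E)]^M$, its first partial derivatives are $(1+o(1))E^{-12}$, and its second partial derivatives are bounded by $1$.

Apply Lemma 5 to each of these values, with $\sigma=E^{12}/|t|$. Except with probability $e^{-cd}$, at least $M/4$ of the increments $V$ lie in the stated range. Condition on everything except their coins. Taylor's formula gives
$$|t|g^{(k)}=\text{const}+\sum_l\xi_l\vartheta_l+O(|t|M^2\sigma^2),\qquad cd^{-3/2}\le\vartheta_l\le2.$$
The error is $O(d^{36}/|t|)$, and $\prod_l|\cos(\vartheta_l/2)|\le e^{-cd^3}$. ∎

Call a law $\nu$ on $\mathbb R$ *smooth up to $T$* if $|\hat\nu(t)|\le d^{-8}$ for $d^{45}\le|t|\le T$. By Lemma 6, the law of $g^{(k)}$ is smooth up to $d^k$. It remains so if $\hat\nu$ is perturbed by $O(d^{-9})$.

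**Lemma 7.** *Let $\nu$ be smooth up to $T$, let $s\ge\max(16/T,\Gamma^2)$, and let $\Sigma$ be a sum of $D\ge\lambda^2d^2/2$ independent samples from $\nu$.*

*(a) $\sup_x\mathbb P(|\Sigma-x|\le s)\prec s$.*

*(b) If $\nu$ is supported in $[0,1]$, $s\le1$ and $D\le Cd^2$, there is $x_0$ such that $\mathbb P(|\Sigma-x|\le s)\ge cs/d^2$ whenever $|x-x_0|\le d^{-93}$.*

*Proof.* We have $|\hat\nu(t)|^D\le\Gamma^4$ for $d^{45}\le|t|\le16/s$, so (a) follows from (T4).

For (b), let $\Psi(x)=(1-x^2)(\sin(4x)/4x)^4$. Then $\Psi\le\mathbf 1_{[-1,1]}$, $\int\Psi=\pi/6-\pi/128>0$, and $\hat\Psi$ is bounded and supported in $[-16,16]$. The function $\varrho(x)=s^{-1}\mathbb E\Psi((\Sigma-x)/s)$ has integral $\int\Psi$ and is nonpositive outside $[-1,D+1]$. Its maximum is therefore at least $c/d^2$. Fourier inversion gives
$$|\varrho'|\le C\int_{|t|\le16/s}|t||\hat\nu(t)|^D\,dt\le Cd^{90}.$$
Take for $x_0$ a maximizer, and use $\mathbb P(|\Sigma-x|\le s)\ge s\varrho(x)$. ∎

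### A.5 The resolvent at typical nodes

Let $g_y$ be the root value of the recursion of depth $r$ on the tree of non-backtracking walks from $y$. The intervals $[ld^{-100},(l+1)d^{-100})$, $l\in\mathbb Z$, are called *cells*.

**Proposition 1.** *Fix a measurable $\mathcal Y\subset\mathcal X$. W.h.p., for all $E\in\mathcal E$:*

*(a) $|G_{yy}-g_y|\prec\eta$ at all but $nd^{-200}$ nodes.*

*(b) $n^{-2}\sum_{y,y'}|G_{yy'}|\prec\eta$.*

*(c) If $F$ is the indicator of a cell, or $F(x)=e^{\mathrm itx}$ with $|t|\le d^r$, then*
$$\Big|\frac1n\sum_y\mathbf 1_{\mathcal Y}(x_y)F(g_y)-\mathbb E\,\mathbf 1_{\mathcal Y}(x_{\rm root})F(g^{(r)})\Big|\le d^{-200}.$$

*In case (S), this holds simultaneously for all graphs obtained by deleting one node.*

*Proof.* Part (c) follows from Lemma 3 with $a=202$, using a grid of mesh $d^{-202}$ in $t$, since $d^{2r}/n\le n^{-c}$. The same lemma shows that $B_r(y)$ is a tree for all but $nd^{-202}$ nodes.

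**Step 1: few hubs resonate.** Let $|G|=((E-A)^2+\eta^2)^{-1/2}$ and $\omega_h=\||G|^{1/2}e_h\|\le\eta^{-1/2}$. We claim that
$$\frac1n\sum_{h\in H}L(h)\,\omega_h\prec\sqrt\eta.\tag{2}$$
In case (S) this follows from Lemmas 1 and 2(a), because $\Gamma^{1-2\delta}\le\eta$.

In case (D), let $\rho=\lceil\frac15\log_d(1/\Gamma)\rceil$. If $B_{\rho+1}(h)$ is a tree, run the recursion of depth $\rho+1$ on it and put $\Delta=E-\sum_{y\sim h}g(y)$. Call a hub *exceptional* if it is crowded, or this ball is not a tree, or a node other than its root is cut, or $|\Delta|\le\Gamma^{1/20}$.

By (1) and Poisson tail bounds, a node of $\mathcal T$ is cut with probability $\prec\Gamma^{1-2\delta}$. So by Lemmas 6 and 7(a), the probability that the root of $\mathcal T$ has degree above $D_0$ and meets one of the last two conditions is
$$\prec\Gamma^{1-2\delta}\big(d^\rho\Gamma^{1-2\delta}+\Gamma^{1/20}\big).$$
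Also $\epsilon_{\rho+1}\prec\Gamma^{3/2}$, since $n\ge\Gamma^{-2}$. By Lemmas 1 and 3, the number of exceptional hubs is $\prec n\Gamma^{21/20-2\delta}$ for every $E$.

For any other hub $h$, define $\psi$ on the ball by $\psi(h)=1$ and $\psi(y)=g(y)\psi(\text{parent of }y)$. Then $(E-A)\psi=\Delta e_h-b$, where $b$ is supported at depth $\rho+1$, and
$$\|\psi\|\prec L(h),\qquad\|b\|^2\prec d^{-2\rho}|B_{\rho+1}(h)|\prec\Gamma^{1/5}L(h).$$
The spectral theorem gives $\||G|^{1/2}(E-A)\psi\|^2\le\|\psi\|\|(E-A)\psi\|$. Hence
$$|\Delta|\,\omega_h\le\sqrt{\|\psi\|(|\Delta|+\|b\|)}+\|b\|/\sqrt\eta,$$
and so $\omega_h\prec L(h)\Gamma^{1/20}/\sqrt\eta$. By Lemma 2(a), each class of hubs contributes $\prec\Gamma^{21/20-2\delta}/\sqrt\eta\le\sqrt\eta$ to (2).

**Step 2: approximate columns.** Run the recursion of depth $R$ on the tree of non-backtracking walks from $y$. Give each walk the product of $g$ over all its initial segments, including the trivial walk and the walk itself. Let $\psi_y(y')$ be the sum of these products over the walks ending at $y'$.

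On the tree, applying $E$ minus the adjacency operator to these products gives the indicator of the root, minus a defect at each walk with $g=0$. The defect is the product at the parent, or $1$ at the root. Summation over endpoints commutes with the adjacency operators. By (1), cut walks end in $H$. Lemma 2(b) therefore gives
$$(z-A)\psi_y=e_y-b_y-b_y',$$
$$|\psi_y(y')|\prec K_{yy'},\qquad|b_y(h)|\prec K_{yh}\mathbf 1_H(h),\qquad\|b'_y\|\prec\eta L(y).$$
Here $b_y$ comes from the cut walks. The vector $b'_y$ consists of $-\mathrm i\eta\psi_y$ and the defect at depth $R$, whose squared norm is $\prec d^{-2R}|B_R(y)|\le\eta^2L(y)$.

With $\tilde b_y=b_y+b_y'$, we have $Ge_y=\psi_y+G\tilde b_y$. Using this twice,
$$G_{yy'}=\psi_y(y')+\psi_{y'}^\top\tilde b_y+\tilde b_{y'}^\top G\,\tilde b_y.\tag{3}$$
The last term is at most $a_ya_{y'}$ in modulus, where $a_y=\||G|^{1/2}\tilde b_y\|$. Moreover
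$$a_y\prec\sqrt\eta L(y)+\sum_{h\in H}K_{yh}\omega_h,$$
so (2) gives $\frac1n\sum_ya_y\prec\sqrt\eta$. The moduli of the first two terms of (3) have averages $\prec1/n$ and $\prec\eta+n^{-2}\sum_hL(h)^2\prec\eta$. This proves (b).

**Step 3: the diagonal.** Let $t_y=\sum_{h\in H}K_{yh}$. Its average is $\prec\Gamma^{1-2\delta}\le\sqrt\eta$. If $B_r(y)$ is a tree, no nontrivial non-backtracking walk of length at most $2r$ returns to $y$. Then $\psi_y(y)$ is the root value of the recursion of depth $R$.

Compare the recursions $g,g'$ of depths $R$ and $r$. At a non-hub of depth less than $r$, neither is cut, so $g-g'=gg'\sum_{\text{children}}(g-g')$. Iterate this identity until reaching a hub or depth $r$. This gives $|\psi_y(y)-g_y|\prec t_y^2+\eta L(y)$. By (3),
$$|G_{yy}-g_y|\prec t_y^2+\eta L(y)^2+a_y^2.$$
Markov's inequality, applied to $t_y$, $L(y)$ and $a_y$, proves (a).

**Step 4: deleting a node.** In case (S), parts (a) and (b) were deduced from upper bounds on $|H|$, on $L$, on walk counts, and on the number of balls with a cycle. Deleting a node $h$ increases none of these. It changes at most $|B_r(h)|\le d^rL(h)\prec\sqrt n$ of the values $g_y$, by Lemma 2(a) and $n\Gamma^2\le1$. So (c) persists as well. ∎

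### A.6 Adding one node

Condition on the positions and on the graph without a node $h$. Each edge at $h$ is present with probability between $cd/n$ and $d/n$. Hence, for $D\asymp d^2$ and $F\ge0$,
$$\mathbb E[F(\text{neighbours of }h);\,\deg h=D]=d^{-D}e^{O(d^2)}\,\mathbb E[F(\{y_1,\dots,y_D\});\,y_l\text{ distinct}],\tag{4}$$
where the $y_l$ are independent and uniform among the other nodes. If $G'$ is the resolvent without $h$, Schur's formula gives, for any vector $f$,
$$G_{hh}^{-1}=z-\sum_{y,y'\sim h}G'_{yy'},\qquad(Gf)_h=G_{hh}\Big(f_h+\sum_{y\sim h}(G'f)_y\Big).\tag{5}$$

### A.7 Proof of dissolution

It suffices to treat small $\varepsilon$. Add a node $0$ according to the same rule as the others. Let $G^+$ be the new resolvent, and let $f_y=u(x_y)$. For every real $\mu$, $\sum_{E\in\eta\mathbb Z}\eta^2/|z-\mu|^2\le C$. The spectral theorem and exchangeability of the $n+1$ nodes give
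$$\mathbb E\sum_{E\in\mathcal E}\eta^2|(G^+f)_0|^2\le C.\tag{6}$$

Fix $\tau>0$, and choose the sign of $u$ and $c_1>0$ so that $\mathcal Y=\{u\ge c_1\}$ has positive measure. Let $\Omega$ be the event that the original graph has all the high-probability properties above, and that $\|\Pi_I\varphi\|^2\ge\tau$ for some interval $I$ of length $\eta$. We condition on a graph in $\Omega$ and bound the sum in (6) from below.

The interval $I$ is within $\theta^2d/\sqrt\tau$ of $\lambda d$. So for some $E\in\mathcal E$, the number $m=\eta\langle\varphi,G\varphi\rangle$ satisfies $|m|\ge|\operatorname{Im}m|\ge\tau/2$. Put $s=\Gamma^{1+\varepsilon/2}$. Let $\mathcal U$ be the set of nodes with $x_y\in\mathcal Y$ and degree at most $2d$ that are not among the exceptions in Lemma 4(b) or Proposition 1(a). Then $|\mathcal U|\ge cn$, and
$$\eta(Gf)_y=m\,u(x_y)+o(1),\qquad|G_{yy}-g_y|\le s\qquad(y\in\mathcal U).\tag{7}$$
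Let $\nu$ be the empirical law of $g_y$ on $\mathcal U$. By Proposition 1(c) and Lemma 6, it is smooth up to $d^r\ge16/s$.

**Claim.** *For some $D=E^2+O(d^{15/8})$, a sum of $D$ independent samples from $\nu$ lies within $s$ of $E$ with probability $\succ s$.*

Apply Lemma 7(b) to $D_2=\lfloor E^2-d^{15/8}\rfloor$ samples. Every sample equals $(1+O(1/d))/E$, so $E-x_0=d^{15/8}/E+O(1)$. We cover this gap with a few further samples.

Call a cell *popular* if it has probability at least $d^{-101}$ under the law of $g^{(r)}$ given $x_{\rm root}\in\mathcal Y$. Popular cells have $\nu$-mass at least $d^{-102}$. The other cells have total probability $O(1/d)$. In Lemma 5, the laws of $U$ and $U+V$ are each at most twice that of $g^{(r)}$. So for $\sigma_l=(2/E)d^{-l/4}$, $0\le l\le400$, there are numbers $\alpha_l=O(1/d)$ and $\alpha_l+V_l$ in popular cells with
$$c\sigma_ld^{-3/2}\le V_l\le\sigma_l.$$
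There is also a number $\alpha_*=(1+o(1))/E$ in a popular cell.

Let $M=\lceil Cd^{7/4}\rceil$. By greedy expansion, every number in $[0,2/E]$ is within $d^{-100}$ of some $\sum_lM_lV_l$ with integers $0\le M_l\le M$. Choose a nonnegative integer $M_*=O(d^{15/8})$ such that
$$E-x_0-M\sum_l\alpha_l-M_*\alpha_*\in[0,2/E],$$
and expand this remainder. We obtain $D_1=401M+M_*$ numbers in popular cells whose sum is within $d^{-100}$ of $E-x_0$.

With probability at least $d^{-102D_1}\ge e^{-d^2}$, $D_1$ independent samples fall in these respective cells. Their sum is then within $d^{-93}$ of $E-x_0$. Lemma 7(b) proves the claim with $D=D_1+D_2$.

Now draw $y_1,\dots,y_D$ independently and uniformly from $\mathcal U$. By Proposition 1(b), a given pair coincides or has $|G_{y_ky_l}|>s$ with probability $\prec1/n+\eta/s\prec\Gamma^{\varepsilon/2}$. Given that pair, the event of the claim has probability $\prec s$, by Lemma 7(a). Excluding all such pairs therefore leaves an event of probability $\succ s$.

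Suppose that the neighbours of node $0$ form a tuple in this event. By (5) and (7),
$$|G^+_{00}|^{-1}\le(D^2+2)s,\qquad\eta\Big|f_0+\sum_l(Gf)_{y_l}\Big|\ge1.$$
By (4), the conditional expectation of $\eta^2|(G^+f)_0|^2$ is
$$\succ d^{-D}(|\mathcal U|/n)^D\,s\cdot s^{-2}=\Gamma^{-\varepsilon/2+o(1)}.$$
Comparison with (6) gives $\mathbb P(\Omega)\le\Gamma^{\varepsilon/2-o(1)}\to0$. This proves Theorem 1(ii). ∎

### A.8 Proof of survival

Put $N=n\Gamma^{1-2\delta}\le n^{1/2-2\varepsilon}$ and $s=\eta n^{\varepsilon/2}$. As $\kappa>0$, w.h.p. no node is crowded and all degrees are at most $Cd^2$. Also, w.h.p. no two hubs are adjacent: the expected number of edges between nodes of degree above $D_0$ is $\prec N^2/n$.

For any graph, consider the subgraph induced on the nodes of degree at most $D_0$. Let $E_0$ be its eigenvalue closest to $\lambda d$, let $v_0$ be a corresponding unit eigenvector extended by zero, and let $E$ be the point of $\eta\mathbb Z$ closest to $E_0$. Break ties by a fixed rule depending only on this subgraph. On the event above, *deleting a hub does not change $E_0$, $v_0$ or $E$*.

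The matrix $A-A_0$ has norm $O(d^2)$ and is supported on $\prec N$ nodes. So $\|(A-A_0)\varphi\|=o(1)$ and $\|(A_0-\lambda d)\varphi\|\le\theta^2d+o(1)$. In particular $E\in\mathcal E$.

**Step 1: estimates at the hubs.** For a node $h$, define $E$, $v_0$ and $G'$ from the graph without $h$. Let $\Omega_h$ be the event that the empirical law of $\operatorname{Re}G'_{yy}$ is smooth up to $16/s$ and that the average of $|G'_{yy'}|$ is at most $s$. This event does not depend on the edges at $h$. By Proposition 1 and Lemma 6, w.h.p. it holds for all hubs. Put
$$\Delta_h=E-\sum_{y\sim h}\operatorname{Re}G'_{yy},\qquad q_h=\frac1{\max(|\Delta_h|,s)}.$$
Call $h$ *resonant* if $|\Delta_h|\le s+2\sum_{y\neq y'}|G'_{yy'}|$, the sum being over neighbours of $h$.

On $\Omega_h$, take $D\in(D_0,Cd^2]$ independent uniform neighbours. Given any two of them, Lemma 7(a) yields $\mathbb P(|\Delta_h|\le\sigma)\prec\sigma$ for all $\sigma\ge s$. This has three consequences.

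- Resonance requires $|\Delta_h|\le s+2D^2|G'_{y_ky_l}|$ for some $k\ne l$. It therefore has probability $\prec s$.
- Given any two neighbours, the expectation of $q_h$ is $\prec1$.
- Hence $\mathbb E\,q_h|v_0(y_k)||(G'v_0)_{y_l}|\prec\|v_0\|\|G'v_0\|/n\le1/(n\eta)$ for all $k,l$, by Cauchy–Schwarz.

Apply (4), and sum over $h$ and $D$. As $Ns\le n^{-\varepsilon/2}$, w.h.p. no hub is resonant. Then $|G_{hh}|\le2q_h$ by (5). The vector $b=(A-E_0)v_0$ is supported on $H$, with $b_h=\sum_{y\sim h}v_0(y)$. By (5) and Markov's inequality, w.h.p.
$$\sum_{h\in H}|G_{hh}|\prec N,\qquad|b^\top Gv_0|\prec\frac N{n\eta}\le n^{-3\varepsilon}.\tag{8}$$

**Step 2: the eigenvector.** We have
$$(z-E_0)\,v_0^\top Gv_0=1+b^\top Gv_0=1+o(1).$$
Thus $\|G\|\ge1/(2\eta)$, and $A$ has an eigenvalue $\mu$ with $|\mu-z|\le2\eta$. Let $v$ be any real unit eigenvector for $\mu$. By the spectral theorem and (8),
$$\sum_{h\in H}v_h^2\le4\eta\sum_{h\in H}|\operatorname{Im}G_{hh}|\prec\eta N\le n^{-\varepsilon}.$$
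Since $\|A\|=O(d^2)$, it follows that $\|(A_0-\mu)v\|=o(1)$.

So $Z=v-\langle\varphi,v\rangle\varphi$ satisfies $\|(A_0-\mu)Z\|=o(d)$. By Lemma 4(a), it also satisfies $\|WZ\|=o(1)$. Hence $\|(\mu-(A_0-dW))Z\|=o(d)$, and Lemma 1 forces $\|Z\|=o(1)$. Every unit eigenvector for $\mu$ is therefore $\pm\varphi+o(1)$, which also shows that $\mu$ is simple. This proves Theorem 1(i). ∎

## Appendix B. Proofs of Section 4

We use two observations. First, for a finite set $J$ of indices, the law of large numbers gives $\langle\varphi_k,\varphi_l\rangle\to\mathbf 1_{k=l}$ and
$$\Big\|W-\sum_{k\in J}\lambda_k\varphi_k\varphi_k^\top\Big\|_F^2\to\sum_{k\notin J}\lambda_k^2.\tag{9}$$

Second, let $\kappa>0$ and $\tau=\sqrt2/\kappa$. By (T3), $\|S-W\|\to\tau$. Let $\Pi$ be the spectral projector of $W$ outside $[-c,c]$, with $c$ small. As $\|(S-W)W\|\to0$,
$$S=\Pi W\Pi+(1-\Pi)S(1-\Pi)+o(1),$$
and the second block has norm at most $\tau+c+o(1)$. So the eigenvalues of $S$ that stay away from $[-\tau,\tau]$ are the $\lambda_k+o(1)$ with $|\lambda_k|>\tau$, and their eigenvectors are $\pm\varphi_k+o(1)$. We call them *outliers*.

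By (9), $W$ is a matrix of bounded rank plus one of arbitrarily small norm. Weyl's inequalities and (T3) then show that every open subinterval of $(-\tau,\tau)$ contains a diverging number of eigenvalues of $S$. If $\kappa=0$, they show instead that the $q$ leading eigenvalues diverge.

### B.1 Proof of Theorem 2

(i) A unit eigenvector $v$ that is not a survivor is orthogonal to the survivors. By Theorem 1, $\langle v,\varphi_k\rangle=o(1)$ for every $k$, uniformly in $v$. So $\|Wv\|=o(1)$ by (9). If $Sv=\mu v$, then $\mu v$ agrees with $A^\circ v/d$ outside the heavy nodes and their neighbours. Lemma 1 concludes.

(ii) The first $j$ eigenvectors belong to outliers. For $k\le j$, the $k$-th block therefore converges in mean square to the samples of $f_k(u_k)+f_k(-u_k)$.

For $j<k\le q$, the $k$-th eigenvalue tends to $\sqrt2/\kappa\in(0,\infty]$, which is not an eigenvalue of $\mathbf S$. So $v_k$ is not a survivor. By (i), the $k$-th block equals $2f_k(0)+o(1)$ at all but $o(n)$ nodes.

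Suppose that the encoding approximates a function w.h.p. with root mean square error $\epsilon$. Discard these $o(n)$ nodes. By the law of large numbers and uniform integrability, the function is within $\epsilon$ of the stated set in $L^2(P)$. Conversely, ReLU networks represent constants and approximate Lipschitz functions uniformly on compact intervals. So every function in the closure of that set belongs to $\mathcal F_{\rm PE}$. ∎

### B.2 Proof of Theorem 3

(i) The matrices $F(S)$ form a linear space with orthonormal basis $\Pi_{\{\mu\}}/\sqrt{\operatorname{rank}\Pi_{\{\mu\}}}$, where $\mu$ ranges over the eigenvalues of $A$. The projection of $\varphi_k\varphi_k^\top$ on this space has squared norm
$$\sum_\mu\frac{\|\Pi_{\{\mu\}}\varphi_k\|^4}{\operatorname{rank}\Pi_{\{\mu\}}}\le\max_\mu\|\Pi_{\{\mu\}}\varphi_k\|^2.$$
If $\kappa|\lambda_k|<1$, this tends to zero by Theorem 1(ii). If $\kappa|\lambda_k|>1$, then $\varphi_k\varphi_k^\top$ is within $o(1)$ of the space by Theorem 1(i). By (9), the projection of $W$ is $\sum_{\kappa|\lambda_k|>1}\lambda_k\varphi_k\varphi_k^\top+o(1)$. A second application of (9) gives the residual.

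(ii) Let $\kappa|\lambda_k|<\sqrt2$. Every neighbourhood of $\lambda_k$ contains a diverging number of eigenvalues of $S$. This was shown above for $\kappa>0$. For $\kappa=0$ it follows from Theorem 1(ii) and $\|(S-\lambda_k)\varphi_k\|\to0$.

If $F(\lambda_k)\neq0$ for one such $k$, then $\|F(S)\|_F\to\infty$. Otherwise $\|F(S)\varphi_k\|\le C\|(S-\lambda_k)\varphi_k\|\to0$ for all of them. Testing $F(S)-W$ on any finite number of these asymptotically orthonormal vectors gives the lower bound.

To attain it, take $F=0$ if $\kappa=0$. Otherwise take a continuous piecewise linear $F$ that vanishes near $[-\tau,\tau]$ and is the identity near the outliers. ∎

## Appendix C. Third-party results

The first three statements are specialized to Assumption 1.

**(T1)** [11] W.h.p. the following holds. If deleting the edges at a set of at most $10n/d$ nodes leaves a matrix $A'$ with maximal degree at most $d'$, then $\|A'-dW\|\le C(\sqrt d+\sqrt{d'})$.

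**(T2)** [9] The eigenvalues of $W$, counted with multiplicity and completed by zeros, converge to those of $\mathbf S$ in the $\ell^2$ matching distance, in probability.

**(T3)** [5, Theorem 1.2 and Corollary 1.13] Fix $c>0$. W.h.p., uniformly in $k\le n^{1-c}$, the $k$-th largest and $k$-th smallest eigenvalues of $A-dW$ are
$$\pm(1+o(1))\sqrt{\frac{\log(n/k)}{\log((\log n)/d)}}.$$
Corollary 1.13 there concerns the ordered degrees of graphs with equal mean degrees. It applies here because our graph can be coupled between $G(n,d\min w/n)$ and $G(n,d/n)$.

**(T4)** [6; see also 7] For a real random variable $X$ and $s>0$,
$$\sup_x\mathbb P(|X-x|\le s)\le Cs\int_{|t|\le1/s}|\mathbb Ee^{\mathrm itX}|\,dt.$$
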